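# A Short Proof of Posterior Consistency in Bayesian Inverse Optimization via Midpoint Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inverse optimization turns observed decisions into a posterior distribution over an unknown objective. Chan, Sandholtz, and Yousefi (2026) state that this posterior is consistent, and derive the statement from Schwartz's theorem. We give a short, self-contained proof that divides the likelihood by the average of the true density and a false one. Their statement needs a correction, since we show that it is false as printed. We prove it when their continuity assumption is imposed at every parameter, and without that addition for additive decision noise and for von Mises–Fisher objective noise. When the true parameter is not isolated, the same argument covers every model in which the statement is true.

**Key words:** inverse optimization, Bayesian inference, posterior consistency, Schwartz's theorem

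## 1. Introduction

Inverse optimization (IO) infers the objective of an optimization model from decisions that the model has produced. Chan et al. (2026) place a prior on the objective and use the posterior to build credible regions. Their main result (their Theorem 1) asserts that the posterior concentrates at the true parameter. Its proof verifies a Kullback–Leibler (KL) condition and leaves the probabilistic work to a theorem of Schwartz (1965).

In this paper, we argue directly from Bayes' formula. That formula is unchanged if the likelihood is divided by a quantity free of the parameter, and the customary divisor is the true density. We divide instead by the *midpoint* of the true density and the density at a false parameter. The integral over a neighborhood of the false parameter then tends to zero, while the integral over all parameters tends to infinity.

We do not prove the printed statement word for word, because it is false. Its proof quotes Schwartz's theorem with compactness and identifiability in place of a testing hypothesis. That substitution can fail when continuity is assumed only at the true parameter.

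The paper makes three contributions.

1. We prove the theorem from first principles, with continuity required at every parameter (Section 4). The tools are a geometric series, the strong law of large numbers, and the results of Fubini and Fatou. This proof does not depend on the later sections.
2. We show that neither observation model used by Chan et al. needs the added requirement. It is automatic for von Mises–Fisher noise, and it can be dropped for all additive noise, including Gaussian noise (Section 5).
3. We show that the argument reaches every model in which the statement holds, provided the true parameter is not isolated, and we give counterexamples to the printed version (Section 6).

## 2. Literature Review

Proofs of consistency under a KL condition usually divide the likelihood by its value at the truth and compare two exponential rates. The denominator of Bayes' formula is handled by the strong law and Fatou's lemma (Schwartz 1965; Ghosh and Ramamoorthi 2003, Lemma 4.4.1). We borrow that step unchanged. For the numerator, Schwartz uses tests with exponentially small errors, which are commonly built from Hoeffding's inequality.

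The simplest earlier proofs we know avoid tests. They originate with Walker (2004); see Choi and Ramamoorthi (2008, Theorem 3.7) and Ramamoorthi et al. (2015, Theorem 1). These proofs bound a fractional moment uniformly over mixtures and extend the bound to $N$ observations by induction on predictive densities. They then apply Markov's inequality and the Borel–Cantelli lemma with a suitably chosen exponent. We replace these steps by computing the mean of a product of independent variables.

The closest precedent is Remark 3 of Ramamoorthi et al. (2015). It defines neighborhoods through the expected likelihood ratio against a false density, and then returns to fractional moments. Continuity of that expectation is a separate assumption there. With the midpoint, it follows from $L^1$ continuity.

Averaging with the true density is a known device for maximum likelihood estimators (Pfanzagl 1988, van de Geer 1993). Miller (2021) rescales Bayes' formula so that its numerator vanishes and its denominator diverges, assuming uniform control of the log likelihood. The ratio $p_*/q$ below is an e-variable in the sense of Grünwald et al. (2024). We have not found these ideas combined as they are here. As statistical statements, however, our Theorem 1 and Lemma 2 are classical consequences of Schwartz's work, and we claim only their proofs.

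Our first counterexample adapts the oscillating densities of Barron et al. (1999). Bariletto et al. (2025) study the same obstruction in parametric models.

## 3. Model and Assumptions

### 3.1. Forward Problem and Likelihood

Let $\Theta$ be a compact subset of the unit sphere $\mathcal S^{h-1}$. Given a covariate $u$, the forward problem minimizes $g(x;u,\theta)$ over a compact, convex, full-dimensional set $\mathcal X(u)\subset\mathbb R^n$. The objective is convex in $x$ and linear in $\theta$. We write $\mathcal X^\star(u,\theta)$ for the optimal set and $x^\star(u,\theta)$ for the solution selected from it.

The dataset $\mathcal D_N$ consists of i.i.d. pairs $z^i=(u^i,y^i)$, with $u^i\sim\mathbb P_{\mathcal U}$ and $y^i\mid u^i\sim\nu(\cdot\mid x^\star(u^i,\theta^*))$. The maps $x^\star$ and $\nu$ are jointly measurable. Put
$$p_\theta(z):=\nu(y\mid x^\star(u,\theta)),\qquad p_*:=p_{\theta^*},\qquad x_*(u):=x^\star(u,\theta^*).$$
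For a prior $\pi$, the posterior is $\pi(d\theta\mid\mathcal D_N)\propto\prod_{i\le N}p_\theta(z^i)\,\pi(d\theta)$. Expectation under $\theta$ is written $\mathbb E_\theta$, and $\mathbb E:=\mathbb E_{\theta^*}$. With $D$ denoting KL divergence, let $K(\theta):=D(p_*\|p_\theta)$.

### 3.2. Assumptions

The hypotheses of Chan et al. are the following.

- **(A1)** If $\theta\ne\theta^*$, then $x^\star(u,\theta)\ne x_*(u)$ with positive probability.
- **(A2)** The $\nu(\cdot\mid x)$ are densities for one $\sigma$-finite measure $\mu$, and different $x$ give different distributions.
- **(A3)** For almost every $u$, the map $x^\star(u,\cdot)$ is continuous at $\theta^*$. The map $x\mapsto\nu(\cdot\mid x)$ is continuous. For $\theta$ near $\theta^*$, the divergences $D(\nu(\cdot\mid x_*(u))\,\|\,\nu(\cdot\mid x^\star(u,\theta)))$ have a common integrable bound $\zeta(u)$.
- **(A4)** Each neighborhood of $\theta^*$ has positive prior probability.

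Chan et al. do not name a topology for the continuity of $\nu$. Their proof takes it to give
$$D(\nu(\cdot\mid x_*(u))\,\|\,\nu(\cdot\mid x))\to0\quad\text{as }x\to x_*(u),$$
and we likewise treat this as part of (A3). Example 2 shows that pointwise continuity alone would not suffice.

The assumptions have two immediate consequences:
$$p_\theta\ne p_*\quad\text{for all }\theta\neq\theta^*,\tag{1}$$
$$\pi(K<\epsilon)>0\quad\text{for all }\epsilon>0.\tag{2}$$
Indeed, (1) combines (A1) and (A2). Dominated convergence and (A3) give $K(\theta)\to0$ as $\theta\to\theta^*$, so (2) follows from (A4).

Throughout, densities are identified up to null sets, and unlabeled integrals and $L^1$ norms refer to $\mathbb P_{\mathcal U}\otimes\mu$.

## 4. Posterior Consistency

We first record what happens when the likelihood is divided by a function $q$ other than $p_*$.

**Lemma 1 (Change of normalization).** *Assume (2). Let $q\ge p_*/2$ be measurable, with $\int q\le1$ and $q\ne p_*$, and define $\rho(\theta):=\mathbb E[p_\theta(z)/q(z)]$. If $\rho\le c<1$ on a measurable set $B\subseteq\Theta$, then $\pi(B\mid\mathcal D_N)\to0$ almost surely.*

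*Proof.* With $L_N(\theta):=\prod_{i\le N}p_\theta(z^i)/q(z^i)$, Bayes' formula reads
$$\pi(B\mid\mathcal D_N)=\frac{\int_BL_N\,d\pi}{\int_\Theta L_N\,d\pi}.$$
By independence, $\mathbb EL_N(\theta)=\rho(\theta)^N$. Hence $\mathbb E\sum_N\int_BL_N\,d\pi\le\sum_Nc^N<\infty$, and the numerator tends to $0$ almost surely.

Since $q\ne p_*$, Gibbs' inequality gives $d:=\mathbb E\log(p_*/q)>0$. For each $\theta$ with $K(\theta)<d$, the strong law gives
$$N^{-1}\log L_N(\theta)\to d-K(\theta)>0\quad\text{almost surely.}$$
By Fubini's theorem, almost surely $L_N(\theta)\to\infty$ for $\pi$-almost every such $\theta$. These $\theta$ have positive prior mass by (2), so the denominator tends to $\infty$ by Fatou's lemma. ∎

The theorem follows by taking $q$ to be a midpoint.

**Theorem 1 (Posterior consistency).** *Assume (A1)–(A4) and*

- **(A5)** *the map $\theta\mapsto p_\theta$ is continuous from $\Theta$ to $L^1$.*

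*Then, for each open $\mathcal A\ni\theta^*$, we have $\pi(\mathcal A\mid\mathcal D_N)\to1$ almost surely.*

*Proof.* Fix $\theta_0\ne\theta^*$ and let $q:=(p_*+p_{\theta_0})/2$, which differs from $p_*$ by (1). We have $p_*p_{\theta_0}\le q^2$, strictly wherever the two densities differ. Therefore
$$\rho(\theta_0)=\int_{q>0}\frac{p_*p_{\theta_0}}{q}<\int q=1.$$
Since $p_*\le2q$, we also have $|\rho(\theta)-\rho(\theta_0)|\le2\|p_\theta-p_{\theta_0}\|_1$. By (A5), Lemma 1 applies to a neighborhood of $\theta_0$. Finitely many such neighborhoods cover the compact set $\Theta\setminus\mathcal A$. ∎

**Remark 1 (Assumption (A5)).** Suppose the continuity in (A3) is assumed at every candidate value of the unknown $\theta^*$. Then (A5) follows from Pinsker's inequality and bounded convergence. If $\nu$ is only pointwise continuous at the false candidates, Scheffé's lemma gives the same conclusion. The solution map is continuous at any $\theta$ with a unique optimum, because cluster points of optimal solutions are optimal.

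**Remark 2 (Objective-space error).** Suppose $y=x^\star(u,\tilde\theta)$, where $\tilde\theta$ has the von Mises–Fisher density proportional to $\exp(\kappa\theta^\top\tilde\theta)$. The laws of $\tilde\theta$ under $\theta$ and $\theta'$ are within a factor $\exp(\kappa\|\theta-\theta'\|)$ of each other, and hence so are the laws of $z$. Thus (A5) holds for every forward problem.

## 5. Additive Decision-Space Error

Under decision-space error, ties can make (A5) fail. For example, if the instances of a linear program share box constraints, a coordinate vector $\theta$ may have a whole facet of optimal solutions with positive probability. A second choice of $q$ in Lemma 1 handles this case.

**Lemma 2 (Separating statistic).** *Assume (2), and let $B\subseteq\Theta$ be measurable. If a bounded statistic $S(z)$ satisfies $\sup_{\theta\in B}\mathbb E_\theta S<\mathbb ES$, then $\pi(B\mid\mathcal D_N)\to0$ almost surely.*

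*Proof.* Shift and scale $S$ so that $|S|\le1$, $\mathbb ES>0$, and $\mathbb E_\theta S\le-\delta$ on $B$ for some $\delta\in(0,1]$. Let $t:=\delta/4$ and $q:=(1-tS)p_*$. Then $q\ge p_*/2$ and $\int q<1$. Since $(1-s)^{-1}\le1+s+2s^2$ for $|s|\le1/2$, every $\theta\in B$ satisfies
$$\rho(\theta)\le\mathbb E_\theta\big[(1-tS)^{-1}\big]\le1-t\delta+2t^2=1-\delta^2/8.$$
Lemma 1 now applies. ∎

For additive noise, the suboptimality of the observed decision supplies such a statistic. Chan et al. require that ties be broken by a rule independent of $\theta^*$. In the next result, we take this to mean that the rule sees only $u$ and the optimal set.

**Theorem 2 (Additive noise).** *Let $\Theta=\mathcal S^{h-1}$ and $\nu(y\mid x)=f(y-x)$ for a density $f$ on $\mathbb R^n$. Then the conclusion of Theorem 1 holds under (A1)–(A4) alone.*

*Proof.* Since $\Theta=-\Theta$, the objective is both convex and concave in $x$, hence affine. Let $c(u)$ be the gradient of $g(\cdot\,;u,\theta^*)$, and define
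$$r(u,\theta):=c(u)^\top(x^\star(u,\theta)-x_*(u))\ge0,\qquad S(z):=-\arctan\big(c(u)^\top(y-x_*(u))\big).$$
Then $\mathbb ES-\mathbb E_\theta S=\int\Delta_u(r(u,\theta))\,d\mathbb P_{\mathcal U}$, where
$$\Delta_u(s):=\int\big[\arctan(s+c(u)^\top\epsilon)-\arctan(c(u)^\top\epsilon)\big]f(\epsilon)\,d\epsilon$$
is strictly increasing and vanishes at $0$.

Suppose the hypothesis of Lemma 2 fails for this $S$ and $B=\Theta\setminus\mathcal A$. Then $\Delta_u(r(u,\theta_j))\to0$ in mean along some sequence in $B$. Passing to a subsequence, we may assume that $\theta_j\to\theta_0\ne\theta^*$ and that $r(u,\theta_j)\to0$ for almost every $u$. Fix such a $u$ at which the continuity in (A3) holds, and put $F:=\mathcal X^\star(u,\theta^*)$. Any cluster point of $x^\star(u,\theta_j)$ lies in $F$ and is optimal for $\theta_0$.

Next we show that $g(\cdot\,;u,v)$ is constant on $F$ for every $v\in\mathbb R^h$. Take $x\in F$. For small $t>0$, let $x_t$ be the solution selected for the direction of $\theta^*+tv$. The point $x_t$ is no worse than $x$ for $\theta^*+tv$ and no better for $\theta^*$, so $g(x_t;u,v)\le g(x;u,v)$. Letting $t\downarrow0$ and using (A3) gives $g(x_*(u);u,v)\le g(x;u,v)$. Replacing $v$ by $-v$ gives equality.

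Consequently, all of $F$ is optimal for $\theta_0$. If $\theta_0\ne-\theta^*$, the unit vector $\eta$ in the direction of $\theta^*+\theta_0$ therefore has optimal set exactly $F$. If $\theta_0=-\theta^*$, then $g(\cdot\,;u,\theta^*)$ is constant on $\mathcal X(u)$, and $\eta:=\theta_0$ has optimal set $F$. In both cases $\eta$ differs from $\theta^*$ and does not depend on $u$, while $x^\star(u,\eta)=x_*(u)$ for almost every $u$. This contradicts (A1). ∎

**Remark 3 (Tie-breaking).** When $g=\theta^\top x$, the third paragraph of the proof shows that $F$ is a single point. Theorem 2 then holds for any measurable selection rule.

## 6. Sharpness

Here we determine when the printed statement is true and show that it can fail. Write $R_N(\theta):=\prod_{i\le N}p_\theta(z^i)/p_*(z^i)$.

### 6.1. A Necessary and Sufficient Condition

Assumption (A4) allows the prior mass near $\theta^*$ to be very small. The next lemma exploits this freedom.

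**Lemma 3 (Small weights).** *Suppose finite random variables $\xi_{j,N}\ge0$ tend to $0$ almost surely as $N\to\infty$, for each $j$. Then there are constants $w_j\in(0,2^{-j}]$ such that $\sum_jw_j\xi_{j,N}\to0$ almost surely.*

*Proof.* Each $M_j:=\sup_N\xi_{j,N}$ is almost surely finite, so we can choose $w_j$ with $\mathbb P(w_jM_j>2^{-j})\le2^{-j}$. By the Borel–Cantelli lemma, $\sum_jw_jM_j<\infty$ almost surely. Dominated convergence for series completes the proof. ∎

The first half of the next result is Schwartz's testing condition. The second half uses the convex-hull view of testing due to Le Cam and Kraft (see Kraft 1955).

**Proposition 1 (Exact scope).** *Assume (A1)–(A3), let $\theta^*$ be a non-isolated point of $\Theta$, and let $\mathcal A\ni\theta^*$ be open. Consider the condition*
$$\sup_{\theta\in\Theta\setminus\mathcal A}\mathbb E_\theta S<\mathbb ES\quad\text{for some }k\text{ and some bounded statistic }S(z^1,\dots,z^k).\tag{3}$$
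*If (3) holds, then $\pi(\mathcal A\mid\mathcal D_N)\to1$ almost surely for every prior satisfying (A4). If it fails, then $\pi(\mathcal A\mid\mathcal D_N)\to0$ almost surely for some prior satisfying (A4).*

*Proof.* Suppose (3) holds. Normalize $S$ and choose $\delta,t$ as in Lemma 2. Let $S_j$ be the value of $S$ on the $j$th block of $k$ observations, and put
$$L_N(\theta):=R_N(\theta)\Big/\prod_{j\le N/k}(1-tS_j).$$
Outside $\mathcal A$ we have $\mathbb EL_N(\theta)\le(1-\delta^2/8)^{\lfloor N/k\rfloor}$, which is summable. Also $N^{-1}\log L_N(\theta)\to d-K(\theta)$ almost surely, where $d:=-k^{-1}\mathbb E\log(1-tS)>0$. The proof of Lemma 1 applies to this $L_N$.

Suppose (3) fails. By the Hahn–Banach theorem, $p_*^{\otimes N}$ lies in the $L^1$-closed convex hull of $\{p_\theta^{\otimes N}:\theta\notin\mathcal A\}$ for every $N$. Choose finitely supported probability measures $\lambda_N$ on $\Theta\setminus\mathcal A$ with $\mathbb E|\int R_N\,d\lambda_N-1|\le2^{-N}$. Then $\int R_N\,d\lambda_N\to1$ almost surely.

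Take $\eta_j\to\theta^*$ with $\eta_j\ne\theta^*$. By (1), $K(\eta_j)>0$, so the strong law gives $N^2R_N(\eta_j)\to0$ almost surely. Let $w_j$ be the weights that Lemma 3 provides for these variables. The prior $\pi\propto\sum_jw_j\delta_{\eta_j}+\sum_mm^{-2}\lambda_m$ satisfies (A4), and
$$\pi(\mathcal A\mid\mathcal D_N)\le\frac{\sum_jw_jN^2R_N(\eta_j)}{\int R_N\,d\lambda_N}\to0\quad\text{almost surely.}\qquad∎$$

If $\theta^*$ is isolated, (A4) makes it an atom of the prior, which is the case treated by Doob (1949).

### 6.2. Counterexamples

Both examples take $\Theta$ to be the whole sphere and $g=-\theta^\top x$.

**Example 1 ((A1)–(A4) do not suffice).** Let $h=n=3$ and $\theta^*=-e_1$. Let $u=(u_1,u_2,\dots)$ consist of independent fair signs, which can be coded as the digits of one uniform number. Put $a_j:=(\cos(1/j),\sin(1/j),0)$. Let $\mathcal X(u)$ be the closed convex hull of the ball $\|x\|\le1/2$ and the points $a_j+u_je_3$, with ties broken by minimum norm. Then
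$$x^\star(u,\theta)=\theta/2\ \text{ for }\theta\text{ near }\theta^*,\qquad x^\star(u,a_j)=a_j+u_je_3.$$
For $\theta\ne\theta^*$, the feasible point $\theta/2$ is strictly better than $x_*=\theta^*/2$, so (A1) holds.

Let $Q(s)$ be the rotation about $e_3$ through $90s$ degrees, and let $\mu$ be the uniform distribution on the unit ball. Define
$$\psi(x):=\frac{Q(x_3)(x-x_*)}{2+2\|x-x_*\|},\qquad\nu(y\mid x):=1+y^\top\psi(x).$$
From $\psi(x)$ one recovers $\|x-x_*\|$, then $x_3$, then $x$, so (A2) holds. The densities lie in $[1/2,3/2]$ and are continuous in $x$ uniformly in $y$. Hence (A3) holds, including in the KL sense.

By construction, $p_*\equiv1$ and $\psi(a_j-e_3)=-\psi(a_j+e_3)$. Thus
$$R_k(a_j)=\prod_{i\le k}\big(1+u^i_j\,(y^i)^\top\psi(a_j+e_3)\big).$$
Under $\theta^*$, the $y^i$ are independent of the signs. Given the $y^i$, the variables $R_k(a_j)$ are therefore independent across $j$, with mean $1$ and values in $[0,(3/2)^k]$. Their average over $j\le M$ tends to $1$ in mean square. For every bounded $S(z^1,\dots,z^k)$, it follows that
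$$\frac1M\sum_{j\le M}\mathbb E_{a_j}S=\mathbb E\Big[S\cdot\frac1M\sum_{j\le M}R_k(a_j)\Big]\to\mathbb ES.$$
No $a_j$ lies in the open hemisphere $\mathcal A$ centered at $\theta^*$, so (3) fails. By Proposition 1, some prior satisfying (A4) has $\pi(\mathcal A\mid\mathcal D_N)\to0$ almost surely.

**Example 2 (Pointwise continuity of $\nu$ does not suffice).** Let $h=n=2$ and let $\mathcal X$ be the unit disk, so that $x^\star(u,\theta)=\theta$ and (A1) holds. Let $\varphi$ be the standard normal density on $\mathbb R^2$ and $\Phi$ the univariate standard normal distribution function. With $r:=\|x-\theta^*\|$, define $b_0:=0$ and
$$b_r(y):=\frac{8(1-r)_+}{r^2}\big(r-\Phi(y_1-\theta_1^*)\big)_+\quad(r>0),\qquad\nu(y\mid x):=\frac{\varphi(y-x)e^{-b_r(y)}}{Z(x)}.$$
For fixed $y$, the function $b_r(y)$ is continuous in $r$ and vanishes for small $r$. By dominated convergence, the normalizer $Z$ is continuous, and $Z(\theta^*)=1$. Thus $\nu$ is pointwise continuous, and (A5) holds by Scheffé's lemma. For large $y_1$ the density is proportional to $\varphi(y-x)$, which gives (A2).

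Under the truth, $\Phi(y_1-\theta^*_1)$ is uniform on $(0,1)$. For $r=\|\theta-\theta^*\|>0$ we obtain
$$K(\theta)=r^2/2+4(1-r)_++\log Z(\theta)\le6.$$
So (A3) holds if continuity is read pointwise. However, $K(\theta)\to4$ as $\theta\to\theta^*$, whereas $K(-\theta^*)=2$.

Choose $\eta_j\to\theta^*$ with $K(\eta_j)>2$. The strong law gives $R_N(\eta_j)/R_N(-\theta^*)\to0$ almost surely. With the weights from Lemma 3, the prior $\pi\propto\delta_{-\theta^*}+\sum_jw_j\delta_{\eta_j}$ satisfies (A4), yet its posterior concentrates at $-\theta^*$.

## 7. Conclusions

Dividing the likelihood by a midpoint reduces posterior consistency in Bayesian IO to the inequality between arithmetic and geometric means, a geometric series, and the strong law. The printed theorem needs its continuity assumption on $\nu$ read in the KL sense, together with some control of the model away from the true parameter. Continuity at every parameter provides that control, and so does the structure of the two observation models used by Chan et al. (2026).
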